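# Undecidability of Optimality in Control Problems with Lipschitz Value Functions

Claude

*Autonomous unpublished manuscript*

No algorithm decides whether the zero control is optimal in a linear–quadratic problem with dynamics $\dot x=u$, controls in $[0,1]^n$, a free right endpoint and an indefinite integer cost. For polynomial integrands which are convex but degenerate in the velocity, neither local minimality nor its failure can always be certified by a finite computation. Both results hold in a fixed, sufficiently large dimension, for problems with Lipschitz value functions. An explicit four-dimensional problem has a minimizer with no verification function definable in an o-minimal structure.

## 1. Introduction

Vinter and Lewis [2] characterized optimal controls by means of a sequence of smooth solutions of the Hamilton–Jacobi–Bellman inequality. In [1], Lewis assumed the value function to be Lipschitz continuous and interpreted the limit of the sequence as a supporting hyperplane. He regarded the sequence as the cost of a general theory. It is natural to ask whether some other necessary and sufficient condition could be finite. This might be a verification function with a finite description, smooth or not [3, 4], or a test on variations of second or higher order [5, 6].

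We show that no such condition exists, even for polynomial problems which satisfy the hypothesis of [1].

(i) There is an $n$ for which it is undecidable, given an integer quadratic form $l$, whether $\int_0^1 l(x,\dot x)\,dt\geqslant0$ for all arcs with $x(0)=0$ and $\dot x\in[0,1]^n$ (Theorem 3.11). The nonnegativity of a second variation on a critical cone is therefore undecidable. Its finite-dimensional counterpart, copositivity, is hard but decidable [7, 8].

(ii) For integrands $\langle G(x)\dot x,\dot x\rangle+V(x)$, with $G$ and $V$ polynomial and $G$ positive semidefinite, local minimality of the zero arc is $\Sigma_2$-complete in a fixed dimension and degree (Theorem 4.8). No effective system of sufficient conditions is then necessary, and no effective system of necessary conditions is sufficient.

(iii) For an explicit integrand of degree six in four states, the zero arc is optimal, but no verification function for it is definable in an o-minimal structure. This holds even for local and discontinuous functions (Theorem 5.2). Value functions were known to be nonsubanalytic in general [9], but a verification function need only satisfy an inequality.

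The closest earlier results known to us concern reachability and stability. Computations are compressed into bounded time by shrinking their steps in [10, 11], and are performed by transferring mass between variables at constant rates in [12]. Sines are used to detect integers in [13]. Undecidable problems for differential equations appear in [14] and, for global asymptotic stability, in [15]. We borrow the first three devices.

In [10–12] the computation is imposed by discontinuous dynamics, guards or obstacles. Here every control is admissible, so a competitor is free to compute incorrectly. The contribution of this paper lies in the estimates which show that such errors cost more than they gain, although the gain from a correct computation may be arbitrarily small.

## 2. Problem Formulation and Existing Results

We study the following special case of the problem in [1]:

$$
(\mathrm S)\begin{cases}
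\text{Minimize } J=\int_0^1 l(x(t),u(t))\,dt & (2.1)\\
\text{subject to } \dot x(t)=u(t)\in\Omega\quad\text{a.e.} & (2.2)\\
\text{and } x(0)=0,\quad x(1)\text{ free.} & (2.3)
\end{cases}
$$

Here $\Omega$ is $[0,1]^n$ or $[-1,1]^n$, and $l$ is a polynomial with integer coefficients and $l(0,0)=0$. Since the right endpoint is free, relaxed controls give the same infimum.

The zero arc is *optimal* if $J\geqslant0$ for all admissible arcs. It is a *strong*, respectively *weak*, *local minimum* if this holds whenever $\|x\|_\infty$, respectively $\|u\|_\infty$, is sufficiently small.

Let $\eta(t_0,x_0,t_1,x_1)$ be the least cost of a relaxed trajectory joining $(x_0,t_0)$ to $(x_1,t_1)$. The sensitivity assumption [1, Hypothesis 3.8] holds for (S) in the following form.

PROPOSITION 2.4. *The function $\eta$ is Lipschitz continuous on bounded subsets of its domain.*

*Proof.* Take an optimal control for one point of the domain, and let a second point lie within distance $h$. Start the control from the second initial point. Truncate it, or prolong it by $u=0$, to obtain the second duration. The terminal state is then in error by $O(h)$.

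If its $i$th coordinate is too small, replace $u_i$ by $(1-\gamma)u_i+\gamma$. Some $\gamma\in[0,1]$ removes the error, because the second point is in the domain. If the coordinate is too large, move $u_i$ toward its lower bound in the same way. Each change has one sign, so its $L^1$ norm equals the error removed. The cost thus changes by $O(h)$. Now interchange the two points. ∎

DEFINITION 2.5. Let $B$ be a convex set containing $0$. A *verification function* for the zero arc is any $\psi:B\times[0,1]\to\mathbb R$ with $\psi(0,0)=0$, $\psi(\cdot,1)\geqslant0$ and

$$
\psi(x+hu,t+h)-\psi(x,t)\leqslant\int_0^h l(x+su,u)\,ds \tag{2.6}
$$

whenever $u\in\Omega$, $h\geqslant0$ and both points lie in $B\times[0,1]$. It is *global* if $B=\Omega$, and *local* if $B$ is a ball about $0$.

No regularity is required, and the signs are those of [1]. A global verification function gives $J\geqslant0$ on polygons, and hence proves optimality. Conversely, if the zero arc is optimal, the negative of the optimal cost-to-go is a Lipschitz verification function.

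We recall some facts from [16]. A set of finite objects $l$ is $\Pi_1$ if it has the form $\{l:\forall i\ \mathcal R(l,i)\}$ with $\mathcal R$ decidable. It is $\Sigma_2$ if it has the form $\{l:\exists j\,\forall i\ \mathcal R(l,i,j)\}$. It is *complete* in its class if every set in the class is its preimage under a computable map. A set is *semidecidable* if some algorithm halts exactly on its members.

A $\Pi_1$-complete set is not semidecidable. Neither a $\Sigma_2$-complete set nor its complement is semidecidable. If $E_i\subset\mathbb N$ is the set of inputs on which the $i$th Turing machine halts, then

$$
\{i:E_i=\emptyset\}\text{ is }\Pi_1\text{-complete},\qquad \{i:E_i\text{ is finite}\}\text{ is }\Sigma_2\text{-complete}. \tag{2.7}
$$

The cost $J$ is continuous under bounded almost everywhere convergence of controls. It can be evaluated exactly on polygons with rational vertices, and these suffice as competitors. Optimality is therefore a $\Pi_1$ property of $l$, and each kind of local minimality is a $\Sigma_2$ property. We shall prove that these classifications are exact.

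## 3. A Linear–Quadratic Problem with Nonnegative Controls

In this section and Appendix I, $|\cdot|$ denotes the maximum norm or the associated operator norm. We begin with a standard encoding of Post's correspondence problem; compare [17, 18].

LEMMA 3.1. *There is an integer $k$ for which the following property is $\Pi_1$-complete. The data are rational $7\times7$ matrices $M_1,\dots,M_k$, a rational vector $a$ and a rational linear form $\lambda$, all of norm at most one. The property is*

$$
\lambda(Ma)\leqslant0\quad\text{for every finite product }M\text{ of the }M_j,\text{ including }M=I. \tag{3.2}
$$

*Proof.* Post's problem gives $k$ pairs of words in the letters $1,2$. It asks for a nonempty sequence of these pairs whose two concatenations agree. The usual reduction, applied to one universal machine, shows that the absence of a solution is $\Pi_1$-complete for a fixed $k$.

Read the concatenations as integers $p,p'$ in base three. Distinct words give distinct integers. Put $\epsilon=1$ for the empty sequence and $\epsilon=0$ otherwise. Appending the $j$th pair changes $p$ and $p'$ affinely, so it acts on

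$$(\epsilon,1,p,p',p^2,pp',p'^2)$$

by an integer matrix $M_j$. Take $a=(1,1,0,\dots,0)$, and let $\lambda$ represent $\frac16(1-\epsilon-(p-p')^2)$. This is positive exactly at the solutions. Finally divide the $M_j$ by a large integer, which changes no signs. ∎

From now on $k$ is fixed, and constants $C,C_0,\dots$ depend only on $k$.

Form a directed graph from $k$ triangles $o\to j'\to j''\to o$, having only the vertex $o$ in common. To the edge $e=(o,j')$ attach $M_e=M_j$, and to the other edges attach $M_e=I$. Each vertex $v$ carries a *register* $X_v=(m_v,p_v)\in\mathbb R\times\mathbb R^7$, whose *mass* is $m_v$. Write $X=(X_v)$ and $\Lambda(X)=\lambda(p_o)$. Let $X^0$ have register $(1,a)$ at $o$ and zero elsewhere.

For an edge $e=(v,w)$ and $z\in[-1,1]^7$, define $b_{e,z}$ by

$$
(b_{e,z})_v=-(1,z),\qquad (b_{e,z})_w=\tfrac12(1,M_ez), \tag{3.3}
$$

its other registers being zero. This vector is affine in $z$ and has norm at most one. A *mode* is a pair $\alpha=(e,\zeta)$ with $\zeta\in\{-1,1\}^7$. We write $v\notin\alpha$ if $v$ is not an endpoint of $e$, and set $d_\alpha(X)=\max_{v\notin\alpha}|X_v|$. Nonnegative controls $u_\alpha$ generate the path

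$$
X(t)=X^0+\int_0^t\sum_\alpha u_\alpha b_\alpha\,dt'. \tag{3.4}
$$

The intended motion uses $\alpha$ only when $d_\alpha(X)=0$. It empties one register into the next, applying a matrix and halving the mass. The next lemma treats paths which obey this rule approximately. Its constant is independent of the number of transfers. The proof is in Appendix I.

LEMMA 3.5. *Assume (3.2). Let $\delta>0$, and suppose that a path (3.4) on $[0,T]$ satisfies*

(i) $\int_0^T\sum_\alpha u_\alpha\,dt\leqslant2+\delta$,

(ii) $\int_0^T\sum_\alpha u_\alpha\mathbf 1_{\{d_\alpha(X)>\delta\}}\,dt\leqslant\delta$,

(iii) $|X_v(T)|\leqslant\delta$ *for all* $v\ne o$.

*Then $\Lambda(X(T))\leqslant C_0\delta$.*

We may take $C_0$ to be an integer.

We now construct the problem (S). Its controls, all nonnegative, are the $u_\alpha$, three scalars $u_*,u_\rho,g$, and two vectors $y^+,y^-$ of the same dimension as $X$. Their total number $n$ depends only on $k$. The state consists of their integrals. Put

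$$
s=u_*+\sum_\alpha u_\alpha,\qquad y=y^+-y^-,
$$

and let $\bar y_v$ be the sum of all components of $y_v^+$ and $y_v^-$. Thus $|y_v|\leqslant\bar y_v$. The quantities

$$
\rho=\int_0^t u_\rho,\qquad \sigma=\int_0^t s,\qquad Y=\rho X^0+\int_0^t\sum_\alpha u_\alpha b_\alpha
$$

are linear functions of the state. With $\|\cdot\|$ denoting the Euclidean norm, define a penalty and a reward by

$$
P=\int_0^1\Big[2\rho u_\rho-\rho^2+(s-2\rho)^2+\|Y-y\|^2+\sum_\alpha\sum_{v\notin\alpha}u_\alpha\bar y_v\Big]dt, \tag{3.6}
$$

$$
R=\int_0^1(2gH-g^2)\,dt,\qquad H=\Lambda(Y)-C_0\sum_{v\ne o}\bar y_v-(2\rho-\sigma). \tag{3.7}
$$

Both integrands are quadratic forms in state and control, with constant rational coefficients.

PROPOSITION 3.8. *There is a positive integer $K$, depending only on $k$, such that $KP-R\geqslant0$ for all bounded nonnegative controls if and only if (3.2) holds.*

*Proof.* (a) Suppose that $\lambda(Ma)>0$ for a product $M$ of $h$ factors. We first describe the controls as if $\rho$ were identically one, so that $Y=X$.

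Follow the corresponding $h$ triangles. After $i$ edges the only nonzero register has the form $2^{-i}(1,z)$, with $|z|\leqslant1$. On the next edge $e$, choose constant controls $u_{e,\zeta}$ with sum $2$ and with $\sum_\zeta u_{e,\zeta}\zeta=2z$. After time $2^{-i-1}$ that register is empty and the next contains $2^{-i-1}(1,M_ez)$.

At time $1-8^{-h}$ the register at $o$ is $8^{-h}(1,Ma)$. For the remaining time take $u_*=2$ and all $u_\alpha=0$. Throughout, let $y^\pm$ be the positive and negative parts of $X$, and let $g=H_+=\max(H,0)$. Near $t=1$,

$$H=8^{-h}\lambda(Ma)-2(1-t)>0.$$

Keep these controls, but choose $u_\rho$ so that $\rho=\min(t/\varepsilon,1)$. Since $\int2\rho u_\rho=1$, we have $P=O(\varepsilon)$. As $\varepsilon\to0$, $R$ tends to $\int g^2>0$. Thus $KP-R<0$ for small $\varepsilon$, whatever the value of $K$.

(b) Assume (3.2). We prove that $R\leqslant CP$. By continuity we may suppose $\rho(1)>0$, and by homogeneity that $\rho(1)=1$. Then $0\leqslant\rho\leqslant1$, and the first two terms of (3.6) contribute

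$$\int_0^1(1-\rho^2)\,dt\geqslant\int_0^1(1-\rho)^2\,dt>0.$$

The other terms are nonnegative. Write $P=\delta^3$ with $\delta>0$. The path (3.4) is $X=Y+(1-\rho)X^0$, and consequently

$$
\int_0^1\big[(1-\rho)^2+(s-2)^2+|X-y|^2\big]dt+\sup_t|\sigma(t)-2t|^2\leqslant C\delta^3. \tag{3.9}
$$

Since $g\geqslant0$, we have $R\leqslant\int H_+^2$. If $\delta\geqslant1$, then $H\leqslant1+2\sigma(1)\leqslant C\delta^{3/2}$, which suffices.

Let $\delta<1$, and put $Z=\{t:|X-y|>\delta\}$. By (3.9), $Z$ has measure at most $C\delta$. The Cauchy–Schwarz inequality gives

$$
\int_Z s\,dt\leqslant2\operatorname{meas}Z+(\operatorname{meas}Z)^{1/2}\|s-2\|_{L^2}\leqslant C\delta .
$$

Outside $Z$, the inequality $d_\alpha(X)>2\delta$ implies $\sum_{v\notin\alpha}\bar y_v>\delta$. The last term of (3.6) therefore yields

$$
\int_0^1\sum_\alpha u_\alpha\mathbf 1_{\{d_\alpha(X)>2\delta\}}\,dt\leqslant C\delta+P/\delta\leqslant C\delta.
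$$

Also $\int_0^1\sum u_\alpha\leqslant\sigma(1)\leqslant2+C\delta$. Hence Lemma 3.5 applies on every interval $[0,t]$, with its $\delta$ replaced by $C\delta+\max_{v\ne o}|X_v(t)|$ for a large enough $C$. We obtain

$$
\Lambda(X(t))\leqslant C\delta+C_0\sum_{v\ne o}\bar y_v(t)+C_0|X(t)-y(t)|. \tag{3.10}
$$

Now $2\rho-\sigma=2(1-t)-2(1-\rho)-(\sigma-2t)$. Substitution in (3.7) gives

$$
H_+\leqslant\big(C\delta-2(1-t)\big)_++C\big(|X-y|+(1-\rho)+|\sigma-2t|\big).
$$

The first term is $O(\delta)$ and is supported on an interval of length $O(\delta)$. Its square has integral $O(\delta^3)$. By (3.9), so does the square of the second term. Thus $R\leqslant C\delta^3=CP$. ∎

THEOREM 3.11. *There is an $n$ such that, for $\Omega=[0,1]^n$, the set of integer quadratic forms $l(x,u)$ for which the zero arc is optimal in* (S) *is $\Pi_1$-complete. In particular it is undecidable. The same holds for weak and for strong local minimality.*

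*Proof.* Take for $l$ the integrand of $KP-R$, with denominators cleared. As $K$ and $C_0$ are fixed integers, $l$ is computable from the data of Lemma 3.1. Multiplying a control by a small positive constant makes it admissible and arbitrarily small, without changing the sign of $J$. The three kinds of minimality therefore coincide, and by Proposition 3.8 each is equivalent to (3.2). ∎

*Remark.* In these problems the first variation vanishes, and the critical cone consists of all nonnegative controls. The inequality $J\geqslant0$ is precisely the second-order necessary condition. Its restriction to step controls on any given rational mesh is a decidable copositivity problem. It follows that no computable function of $l$ bounds the number of equal steps needed to expose a violation.

## 4. Local Minima without Active Constraints

We now place the zero control in the interior of $\Omega$. Norms in this section and the next are Euclidean. The state is

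$$x=(r,\rho,\xi_0,\dots,\xi_\nu,z_0,\dots,z_\nu)\in\mathbb R^{3\nu+5},$$

where the $z_j$ are complex and the other coordinates are real. Set

$$
Q(x,\dot x)=30|x|^2\sum_{j=0}^\nu\Big(|r\dot z_j-i(r+z_j)\dot\xi_j|^2+(\xi_j^2+|z_j|^2)\dot r^2\Big). \tag{4.1}
$$

This is a positive semidefinite quadratic form in $\dot x$ with polynomial coefficients. It vanishes along the $r$-axis. It also vanishes along the helices $\xi_j=r\theta_j$, $z_j=r(\pm e^{i\theta_j}-1)$ with $r$ constant, at any speed.

Departure from the helices with the plus sign is measured by $F=(F_0,\dots,F_\nu)$, where

$$
F_j(x)=r^2\big[(r+z_j)e^{-i\xi_j/r}-r\big] \tag{4.2}
$$

for $r\ne0$, and $F=0$ for $r=0$. The following estimate is proved in Appendix II.

LEMMA 4.3. *For every Lipschitz arc with $x(0)=0$,*

$$\max_{0\leqslant t\leqslant1}|F(x(t))|^2\leqslant\int_0^1Q(x,\dot x)\,dt.$$

Let $D(a_1,\dots,a_\nu)$ be an integer polynomial of degree at most $d$, where $d\geqslant1$. Let $\mathscr D$ be the set of first coordinates of its integer zeros. We assume that $\mathscr D\subset\{4,5,\dots\}$. For $\theta=(\theta_0,\dots,\theta_\nu)$ define the polynomial

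$$\hat D(\theta)=\theta_0^dD(\theta_1/\theta_0,\dots,\theta_\nu/\theta_0).$$

From its coefficients we can compute an integer $N\geqslant2$ such that

$$h(\theta)=N(1+|\theta|^2)^d\geqslant2\max_{|\theta'-\theta|\leqslant1}|\nabla\hat D(\theta')|.$$

In the manner of Richardson [13], put

$$
W(\theta,\rho,\sigma)=\hat D(\theta)^2+(\theta_0-3)^2+(\rho\theta_1-3)^2+h(\theta)^2\sigma-1. \tag{4.4}
$$

LEMMA 4.5. *If $W(\theta,\rho,\sum_j\sin^2\theta_j)<0$, then $|\rho|>1/(2a_1)$ for some $a_1\in\mathscr D$.*

*Proof.* Each of the four nonnegative terms in (4.4) is less than one. Since $\operatorname{dist}(\theta_j,\pi\mathbb Z)\leqslant\frac\pi2|\sin\theta_j|$, there is an $a\in\mathbb Z^{\nu+1}$ with $|\theta-\pi a|<2/h(\theta)\leqslant1$. Then $|\pi a_0-3|<2$, so $a_0=1$. By the choice of $h$,

$$\pi^d|D(a_1,\dots,a_\nu)|=|\hat D(\pi a)|<2.$$

Hence $D(a_1,\dots,a_\nu)=0$ and $a_1\in\mathscr D$. Finally $|\rho\theta_1|>2$ and $|\theta_1|\leqslant\pi a_1+1\leqslant4a_1$. ∎

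Our integrand is $l=2N^2Q+V$, where

$$
V(x)=r^{4d+6}\Big[W\Big(\frac\xi r,\ \rho,\ \frac2{r^2}\sum_j(\operatorname{Im}z_j)^2\Big)+r^2+|\xi|^2\Big]. \tag{4.6}
$$

The denominators cancel, so $V$ is an integer polynomial. It vanishes when $r=0$.

PROPOSITION 4.7. (a) *If a Lipschitz arc with $x(0)=0$ has $J<0$, then $\max_t|\rho(t)|>1/(2a_1)$ for some $a_1\in\mathscr D$.*

(b) *If $\mathscr D\ne\emptyset$, there is a smooth arc, compactly supported in $(0,1)$, with $|\dot x|<1$ and $J<0$. If $\mathscr D$ is infinite, there is a sequence of such arcs tending uniformly to zero with all derivatives.*

*Proof.* (a) Suppose that the conclusion fails. We claim that $V\geqslant-2N^2|F|^2$ along the arc. This is clear where $r=0$. It is also clear where $r^2+|\xi|^2\geqslant1$, since there $V\geqslant0$.

At any other point put $\theta=\xi/r$. By (4.2),

$$|F_j|=r^2|r+z_j-re^{i\theta_j}|\geqslant|r|^3\,|\operatorname{Im}z_j/r-\sin\theta_j|.$$

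It follows that

$$\frac2{r^2}\sum_j(\operatorname{Im}z_j)^2\geqslant\sum_j\sin^2\theta_j-\frac{2|F|^2}{r^6}.$$

Lemma 4.5 shows that $W(\theta,\rho,\sum\sin^2\theta_j)\geqslant0$. Therefore

$$V\geqslant-2r^{4d}h(\theta)^2|F|^2=-2N^2(r^2+|\xi|^2)^{2d}|F|^2\geqslant-2N^2|F|^2.$$

This proves the claim. Lemma 4.3 now gives $J\geqslant0$, a contradiction.

(b) Fix a smooth function $\chi$, compactly supported in $(0,1)$, with $\chi=1$ on $[\frac13,\frac23]$ and $|\dot\chi|\leqslant4$. Take smooth functions $\beta,\gamma$ with values in $[0,1]$, supported in $(\frac13,\frac23)$, such that $\beta=1$ on the support of $\gamma$. Given an integer zero $(a_1,\dots,a_\nu)$ of $D$, set

$$
\rho=\frac{3\chi}{\pi a_1},\quad r=\varepsilon\beta,\quad\theta=\pi\gamma\,(1,a_1,\dots,a_\nu),\quad\xi=r\theta,\quad z_j=r(e^{i\theta_j}-1).
$$

Wherever $\dot r\neq0$, both $\xi$ and $z$ vanish near that time. Hence $Q=0$ throughout, and

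$$
J=\varepsilon^{4d+6}\Big[\int_{1/3}^{2/3}\beta^{4d+6}\,W\Big(\theta,\rho,2\sum_j\sin^2\theta_j\Big)dt+O(\varepsilon^2)\Big].
$$

The integrand is bounded independently of $\beta$ and $\gamma$. Where $\gamma=1$ it equals $(\pi-3)^2-1<0$. Choose $\gamma=1$ on so much of the interval that the integral is negative. Then $J<0$ for all small $\varepsilon>0$.

As $\varepsilon\to0$, all coordinates except $\rho$ tend to zero with their derivatives, while $|\dot\rho|\leqslant12/(\pi a_1)<1$. If $\mathscr D$ is infinite, let $a_1\to\infty$ and choose $\varepsilon$ sufficiently small at each stage. ∎

THEOREM 4.8. *There are integers $n$ and $d_0$ with the following property. Let $\Omega=[-1,1]^n$, and consider the integer polynomials of degree at most $d_0$ of the form*

$$l(x,u)=\langle G(x)u,u\rangle+V(x),\qquad G(x)\text{ positive semidefinite},\quad V(0)=0.$$

(i) *Optimality of the zero arc is $\Pi_1$-complete.*

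(ii) *Weak local minimality and strong local minimality of the zero arc are each $\Sigma_2$-complete.*

*These statements remain true if $x(1)=0$ is imposed, or if the bound on $u$ is dropped and all Lipschitz arcs compete, or both.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [19], every semidecidable subset of $\mathbb Z^2$ is a projection of the integer zero set of an integer polynomial. Apply this to $\{(i,j+4):j\in E_i\}$, and then fix $i$. We obtain polynomials $D$, computable from $i$, with $\nu$ and $d$ independent of $i$ and with $\mathscr D=E_i+4$.

By Proposition 4.7, the zero arc is optimal exactly when $E_i$ is empty. It is a local minimum, of either kind, exactly when $E_i$ is finite. This holds in every variant, since part (a) allows all Lipschitz arcs starting at zero and the arcs in part (b) satisfy all the restrictions. Rational polygons suffice as competitors in each variant, so (2.7) completes the proof. ∎

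## 5. Consequences for Optimality Conditions

Suppose that a sufficient condition asks for a finite certificate which can be checked mechanically. By trying all certificates, we see that the problems satisfying it form a semidecidable set. Likewise, take an effectively listed family of necessary conditions, each of whose violations can be detected in finite time. The problems violating some member form a semidecidable set. The family may contain conditions of every order. We call systems of either kind *effective*.

COROLLARY 5.1. (a) *No effective system of sufficient conditions for optimality is also necessary in the class of Theorem 3.11.*

(b) *For weak or strong local minimality in the class of Theorem 4.8, no effective system of sufficient conditions is necessary, and no effective system of necessary conditions is sufficient.*

(c) *For some problem in the class of Theorem 3.11, the zero arc is optimal but has no semialgebraic global verification function.*

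*Proof.* Parts (a) and (b) follow from the two completeness theorems.

For (c), fix the number and degrees of the polynomials describing the graph of $\psi$. The right-hand side of (2.6) is a polynomial in $(x,u,h)$. The existence of real coefficients for which $\psi$ satisfies Definition 2.5 is therefore a first-order statement about the real field, and is decidable [7]. By running through all numbers and degrees we obtain an effective sufficient condition. Now apply (a). ∎

The obstruction is not confined to semialgebraic functions. In an *o-minimal* expansion of the real field, every definable subset of the line is a finite union of points and intervals [20]. Such structures accommodate restricted analytic functions, globally subanalytic functions and the exponential. We use $Q$ and $F$ with $\nu=0$ and with the coordinate $\rho$ omitted.

THEOREM 5.2. *Let $x=(r,\xi,z)\in\mathbb R\times\mathbb R\times\mathbb C$, $\Omega=[-1,1]^4$, and*

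$$l=Q+V,\qquad V=r^4\big(4\xi^2+4|z+2r|^2-r^2\big).$$

*The zero arc is optimal. No local verification function for it is definable in an o-minimal expansion of the real field.*

*Proof.* Where $V<0$, the number $\theta=\xi/r$ satisfies $|\theta|<\frac12$, and $|z+2r|<|r|/2$. Thus

$$|F|=r^2\,|(z+2r)-r(1+e^{i\theta})|\geqslant|r|^3.$$

Since $V\geqslant-r^6$, we have $V\geqslant-|F|^2$ everywhere. Optimality follows from Lemma 4.3.

Let $\psi$ be a local verification function. By inscribing polygons, (2.6) extends to piecewise smooth arcs with velocities in $\Omega$. The function $\psi(0,t)$ is nonincreasing, starts at zero and ends at a nonnegative value. It therefore vanishes identically. For large $s$ put

$$
r=s^{-4},\qquad c(s)=(r,rs,0),\qquad\Delta(s)=r^{-6}\big[\psi(c(s),\tfrac13)-\psi(c(s),\tfrac23)\big].
$$

Consider the segment from $0$ to $(r,0,0)$ and the two helices

$$\theta\mapsto\big(r,\ r\theta,\ r(\pm e^{i\theta}-1)\big),\qquad0\leqslant\theta\leqslant s.$$

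They have length $O(s^{-3})$ and lie within $O(s^{-3})$ of the origin. Along them $Q=0$ and $V=O(r^6s^2)$. Each can thus be traversed at unit speed, in either direction, at cost $o(r^6)$.

If $s$ is an even multiple of $\pi$, the segment and the helix with the plus sign join $0$ to $c(s)$. Arriving at time $\frac13$ gives $\psi(c(s),\frac13)\leqslant o(r^6)$. Departing at time $\frac23$ gives $-\psi(c(s),\frac23)\leqslant o(r^6)$. Hence $\Delta(s)\leqslant o(1)$.

If $s$ is an odd multiple of $\pi$, the other helix joins $c(s)$ to $(r,0,-2r)$, where $V=-r^6$. Leave $c(s)$ at time $\frac13$, rest at that point, and return at time $\frac23$. This gives $\Delta(s)\geqslant\frac13-o(1)$.

The set of large $s$ with $\Delta(s)>\frac16$ therefore has infinitely many components. It is definable from $\psi$, so $\psi$ belongs to no o-minimal structure. ∎

*Remarks.* (i) With $\Omega$ a cube, every optimal arc above has a Lipschitz verification function, and the sequential conditions of [1, 2] are not in question. Our results concern the impossibility of replacing them by finite certificates.

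(ii) We have not tried to minimize the dimensions in Theorems 3.11 and 4.8. The forms of Section 3 are indefinite, and in Section 4 the matrix $G$ vanishes along the zero arc. Nothing is asserted about convex problems, or about problems satisfying the strengthened Legendre condition.

## Appendix I: Proof of Lemma 3.5

The hypotheses are unchanged if the path is parametrized by $\int\sum u_\alpha$. We may thus assume that $\sum u_\alpha=1$. Then $T\leqslant2+\delta$, the path has speed at most one, and its total mass is

$$m(t)=\sum_v m_v(t)=1-t/2.$$

Call the use of a mode $\alpha$ at time $t$ *proper* if $d_\alpha(X(t))\leqslant\delta$. Improper use has total weight at most $\delta$. Call $(\tau,v)$ a *stop* if $|X_w(\tau)|\leqslant3\delta$ for all $w\ne v$. In particular $(0,o)$ is a stop. All implied constants depend only on $k$.

(a) *Motion after a stop.* Let $(\tau,v)$ be a stop. Let $\tau'$ be the first time in $[\tau,T]$ at which $|X_v|\leqslant\delta$, or $T$ if there is none. On $[\tau,\tau')$ only edges incident to $v$ can be used properly.

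Each neighbor $w$ is joined to $v$ by exactly one edge. Let $\theta_w(t)$ be the weight of proper use of that edge on $[\tau,t]$. This use changes $m_w$ at a fixed rate, either $\frac12$ or $-1$, and no other proper use affects $m_w$. Hence

$$|m_w(t)|\geqslant\tfrac12\theta_w(t)-4\delta,\qquad\tau\leqslant t\leqslant\tau'.$$

Once $\theta_w>10\delta$, we have $|X_w|>\delta$, and no other edge can be used properly before $\tau'$. The $\theta_w$ are continuous and nondecreasing, so at most one of them exceeds $10\delta$ at $\tau'$.

Choose $w$ to maximize $\theta=\theta_w(\tau')$, and let $e$ be its edge. Averaging the modes of $e$ gives a $z\in[-1,1]^7$ such that

$$
X(\tau')=X(\tau)+\theta\,b_{e,z}+O(\delta). \tag{A1}
$$

(b) *A final stop.* Suppose that $|X_v|>\delta$ throughout $[\tau,T]$. We then call the stop *final*. Hypothesis (iii) shows that $v=o$ and $|m_w(T)|\leqslant\delta$. Thus $\theta\leqslant10\delta$, and

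$$
X(T)=X(\tau)+O(\delta). \tag{A2}
$$

(c) *Passage to the next stop.* Suppose that the stop is not final, so that $|X_v(\tau')|\leqslant\delta$. Suppose also that $m(\tau)>C_1\delta$, where $C_1$ is a sufficiently large constant.

We have $m_v(\tau)=m(\tau)+O(\delta)$. If $e$ entered $v$, then (A1) would give $m_v(\tau')>\delta$, which is impossible. So $e=(v,w)$. The $v$-component of (A1) gives $X_v(\tau)=\theta(1,z)+O(\delta)$. The $w$-component then gives

$$
X_w(\tau')=\tfrac12\big(m_v(\tau),\,M_ep_v(\tau)\big)+O(\delta). \tag{A3}
$$

These constants do not depend on $C_1$. We can therefore fix $C_1$ so large that also $\tau'-\tau\geqslant\theta>2\delta$ and $m_w(\tau')>3\delta$.

On $(\tau'-2\delta,\tau')$, both $|X_v|$ and $|X_w|$ exceed $\delta$. Some mode is used properly during this interval, and its edge must be $e$. At that moment all remaining registers have norm at most $\delta$. At $\tau'$ they have norm at most $3\delta$. Hence $(\tau',w)$ is again a stop, with the same tolerance.

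(d) *Iteration.* Starting from $(0,o)$, apply (c) for as long as possible. Each step lasts more than $2\delta$, so the process ends, say at $(\tau,v)$ after edges $e_1,\dots,e_i$. The linear map in (A3) has norm at most $\frac12$. The errors are thus bounded by a geometric series, and

$$
X_v(\tau)=2^{-i}(1,M_{e_i}\cdots M_{e_1}a)+O(\delta), \tag{A4}
$$

uniformly in $i$.

If the last stop is final, then (A2), (A4) and (3.2) give $\Lambda(X(T))\leqslant C\delta$. Otherwise $m(\tau)\leqslant C_1\delta$. In that case (A4) gives $2^{-i}=O(\delta)$, and hence $X(\tau)=O(\delta)$. Moreover,

$$T-\tau\leqslant\delta+2m(\tau)\leqslant C\delta.$$

So $X(T)=O(\delta)$, and the conclusion holds again. ∎

## Appendix II: Proof of Lemma 4.3

Fix $j$ and omit it from the notation. Where $r\ne0$, put

$$\theta=\xi/r,\qquad \omega=r\dot z-i(r+z)\dot\xi,\qquad E=(r+z)e^{-i\theta}-r.$$

Differentiation gives

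$$
\frac d{dt}(r^2E)=re^{-i\theta}\omega+\Big[r^2(e^{-i\theta}-1)+ie^{-i\theta}(r+z)\xi+2rE\Big]\dot r .
$$

We have $|r(e^{-i\theta}-1)|\leqslant|\xi|$, $|E|\leqslant|z|+|\xi|$, $|r|\leqslant|x|$ and $|r+z|\leqslant2|x|$. Therefore

$$
\Big|\frac d{dt}(r^2E)\Big|\leqslant|x|\big(|\omega|+5|\xi\dot r|+2|z\dot r|\big).
$$

Apply the Cauchy–Schwarz inequality, with $1+25+4=30$, and sum over $j$. This gives $|dF/dt|^2\leqslant Q$ almost everywhere on the set where $r\ne0$.

If $r(t)=0$, then $F(x(t))=0$. Otherwise let $t'$ be the last earlier time at which $r=0$; it exists because $x(0)=0$. The function $F$ is continuous and vanishes at $x(t')$. Since $t-t'\leqslant1$,

$$
|F(x(t))|^2\leqslant\Big(\int_{t'}^tQ^{1/2}\,ds\Big)^2\leqslant\int_0^1Q\,ds .\qquad∎
$$
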